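# Gaussian Graphical Learning for Self-Censored Multimodal Data: The Exact Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical model estimators for blockwise missing data assume that the absence of a modality says nothing about its values. We ask what can be learned when each modality goes missing with an unknown, arbitrary probability that depends on its own values. Edges within a modality can then be erased, but edges between modalities remain identifiable, and we determine their cost. If one modality is censored in this way, the sample size for a bounded-degree graph is logarithmic in the dimension $p$. If two are, recovering intermodal edges of strength $\kappa\to0$ takes

$$n=p^{(1+o(1))\log(1/\kappa)/\log(1/\theta)},\qquad \theta=\max_{0\le t\le\rho}\frac{t^2(\rho-t)}{1-\rho t},$$

observations, where $\rho$ bounds the canonical correlations between modalities. The lower bound holds for graphs of degree one and arbitrarily small fixed missing rates. The upper bound needs neither sparsity nor any regularity of the mechanism. Both follow from an interpolation problem for the shrinkage path $\Sigma_D+\alpha\Sigma_C$, continued to complex $\alpha$.

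## 1 INTRODUCTION

In multimodal studies a subject often lacks a whole block of measurements. The reason may lie in the block itself. A scan can fail quality control because of what it shows, and an assay panel can be discarded because its readings are out of range.

Graves et al. (2026) proposed DSGL to estimate a Gaussian graphical model from blockwise missing data. Following Yu et al. (2020), they split the available-case covariance into intramodality and intermodality parts and shrink the second by a factor $\alpha$. They then apply the graphical lasso. They leave data missing not at random for future work, noting that the mechanisms available to them involve a response variable. Without a response, a natural choice is to let each modality censor itself. We ask: *which part of the graph survives, and how many observations does it cost?*

Two lines of work bear on this question. The first concerns self-censoring, which Brown (1990) studied for normal data. Li et al. (2023) prove identification under positivity and completeness conditions, and also propose a blockwise model. Their estimators use parametric working models. Bhattacharyya et al. (2025) obtain polynomial sample bounds when single coordinates are censored by known rules.

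The second concerns unknown selection acting on a whole Gaussian vector. Arbitrary unknown truncation makes estimation impossible (Daskalakis et al., 2018). Positive results restrict the complexity of the truncation set (Kontonis et al., 2019; Lee et al., 2024). If the selection probability is only bounded below, the covariance error cannot decay faster than $1/\log n$, so accuracy $\kappa$ costs $e^{c/\kappa}$ observations (Verchand et al., 2026). We know of no sample complexity result for unrestricted mechanisms that act separately on high-dimensional blocks.

Our contributions are the following.

- We construct an estimator of the intermodal part of the precision matrix with Frobenius error $O(k^{5/2}\theta^k)$ from $(Cp)^{k+3}$ observations. The mechanisms may be arbitrary measurable functions, including hard truncations.
- We show that $(cp/k)^k$ observations cannot detect an edge of strength $c\theta^k/k$, even when the rest of the Gaussian model is known.
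- We deduce the exact exponent for graph recovery. It is attained with only two censored modalities, whereas one censored modality leaves the sample size logarithmic in $p$.

Several ingredients are borrowed. Identification rests on the classical invariance of odds ratios (see Chen, 2007). Correcting bias by U-statistics, and proving lower bounds by perturbing two nuisance functions together, follow Robins et al. (2008, 2009). Hermite expansions of an unknown selection rule appear in Kontonis et al. (2019). Polyanskiy et al. (2017) derive minimax exponents from extremal problems for analytic functions. Our bounded random mechanisms adapt the tensor construction of Krivine (1979), and we pass from tests to an estimator as in Le Cam (1973).

### 1.1 NOTATION

Let $V=(V_1,\dots,V_M)\sim N(\mu,\Sigma)$, where modality $V_m$ has $p_m$ variables and $p=\sum_m p_m$. Write $V_{-m}$ for the other modalities and put $\Omega=\Sigma^{-1}$. For a matrix $A$, let $A_D$ be its intramodality block diagonal part and $A_C=A-A_D$ its intermodality part. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

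An observation consists of indicators $R_1,\dots,R_M$ and those $V_m$ for which $R_m=1$. We have $n$ independent observations.

**Assumption 1.1 (Blockwise Self-Censoring).** *Given $V$, the indicators are independent and $P(R_m=1\mid V)=\pi_m(V_m)$, for unknown measurable $\pi_m:\mathbb R^{p_m}\to[0,1]$. An observation is complete with probability at least $\eta$.*

**Assumption 1.2 (Conditioning).** *The entries of $\mu$ lie in $[-\Lambda,\Lambda]$ and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. For every $m$, the largest canonical correlation between $V_m$ and $V_{-m}$ is at most $\rho$.*

We fix $M\ge2$, $\rho,\eta\in(0,1)$ and $\Lambda\ge1/(1-\rho)$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on these four numbers and may change between occurrences.

### 1.2 GRAPHICAL MODELS AND IDENTIFICATION

The edges of the graph are the nonzero off-diagonal entries of $\Omega$. The *intermodal graph* is the support of $\Omega_C$.

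Let $q_m$ be the sub-density of $V_m$ on $\{R_m=1\}$, and let $q$ be the sub-density of $V$ on complete observations. The mechanisms cancel in their ratio:

$$\frac{q(v)}{\prod_m q_m(v_m)}=\frac{\phi_{\mu,\Sigma}(v)}{\phi_{\mu,\Sigma_D}(v)}\qquad\text{wherever }q(v)>0.\tag{1}$$

Here $\phi$ denotes a normal density. The logarithm of the right side is a quadratic with Hessian $\Sigma_D^{-1}-\Omega$. A quadratic is determined by its values on a set of positive measure, so $\Omega_C$ is identified.

Intramodal edges need not be identified. Suppose $V_1$ is independent of the other modalities, and let $\phi,\phi'$ be two nearby normal densities for it with different graphs. The respective mechanisms $\min(1,\phi'/\phi)$ and $\min(1,\phi/\phi')$ produce the same data. We therefore take $\Omega_C$ as the target.

### 1.3 THE RATE CONSTANT

Define

$$b(z)=\frac{\rho-z}{1-\rho z},\qquad B(z)=z^2b(z),\qquad\theta=\max_{0\le t\le\rho}B(t).\tag{2}$$

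The map $b$ is a conformal involution of the unit disc that exchanges $0$ and $\rho$. Differentiation shows that the maximum is attained only at

$$t_*=\frac{3+\rho^2-\sqrt{(1-\rho^2)(9-\rho^2)}}{4\rho}.\tag{3}$$

## 2 METHODOLOGY

### 2.1 COMPARING TWO CANDIDATES ALONG THE SHRINKAGE PATH

Consider two candidate normal densities $\phi^0,\phi^1$, and let $s\in\{0,1\}$ index the true one. Choose the modality $m$ for which the blocks $\Omega^0_{m,-m}$ and $\Omega^1_{m,-m}$ are farthest apart in Frobenius norm. Put $X=V_m$ and $Y=V_{-m}$, and count $Y$ as observed only when all of it is. This is a self-censoring model with two blocks.

**Standardization.** Center and whiten each block under $\phi^0$. The covariance of $\phi^0$ becomes $S_\rho$, where

$$S_z=\begin{pmatrix}I&zU\\ zU^T&I\end{pmatrix},\qquad\|U\|\le1.\tag{4}$$

This is the path $\Sigma_D+\alpha\Sigma_C$ with $z=\alpha\rho$. Let $\gamma_z$ be the density of $N(0,S_z)$, continued analytically to complex $|z|<1$. We write $\gamma$ for a standard normal density in any dimension.

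**Thinning.** Keep an observed $X$ with probability $\min(1,\phi^0_X/\phi^1_X)(X)$, and independently do the same for $Y$. Define the known quadratic

$$Q=\log\frac{\phi^1}{\phi^1_X\phi^1_Y}-\log\frac{\phi^0}{\phi^0_X\phi^0_Y}.$$

By (1), the three observable sub-densities after thinning are

$$q_X=f\gamma,\qquad q_Y=g\gamma,\qquad q=f(x)g(y)\,e^{sQ}\,\gamma_\rho.\tag{5}$$

The functions $f,g$ are unknown. Thinning ensures that they take values in $[0,1]$ for both values of $s$. For a function $h$, write

$$\langle h\rangle_z=\int h(x,y)f(x)g(y)\gamma_z(x,y)\,dx\,dy.$$

**The statistic.** Matching the $X$ of one subject with the $Y$ of another gives access to $\langle Q\rangle_z$ near $z=0$. Complete cases give access to $\langle Qe^{sQ}\rangle_z$ near $z=\rho$. Each derivative costs a factor of order $p$ in variance. There are about $n^2$ cross-matches and $n$ complete cases, so $n\approx p^k$ observations reveal $2k$ derivatives at $0$ and $k$ at $\rho$. This explains the zeros of $B$.

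Under $s=0$, both sets of derivatives belong to one analytic function. We check this by estimating

$$D=\operatorname*{Res}_{z=0}\psi_k(z)\langle Q\rangle_z+\operatorname*{Res}_{z=\rho}\psi_k(z)\langle Qe^{sQ}\rangle_z,\qquad\psi_k=\frac{b'}{b\,B^k}.\tag{6}$$

For $\rho<r<1$, the residue theorem gives

$$D=\frac1{2\pi i}\oint_{|z|=r}\psi_k(z)\langle Q\rangle_z\,dz+s\operatorname*{Res}_{z=\rho}\psi_kH,\qquad H(z)=\langle Q(e^Q-1)\rangle_z.\tag{7}$$

The integral grows only polynomially in $k$. The residue grows like $\theta^{-k}$, because $H$ is positive at the saddle point $t_*$. We select $\phi^1$ when the estimate of $D$ is large.

This test is used when $Q$ is small. Simpler tests, given in Section A.2, handle the other pairs.

### 2.2 THE ESTIMATOR

Let $\delta_k=C_0k^{5/2}\theta^k$ and $n_k=\lceil(C_0p)^k\rceil$, with $C_0$ as in Theorem 3.1.

> **Algorithm 1: Intermodal precision estimation**
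>
> **Input:** an order $k$ and $n=\lceil(C_1p)^{k+3}\rceil$ observations.
>
> 1. Take a minimal $n^{-2}$-net $\mathcal N$ inside the parameter set of Assumption 1.2, for the distance $\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F$.
> 2. Split the observations into batches of size $n_k$.
> 3. For each pair in $\mathcal N$ with $\|\Omega^0_C-\Omega^1_C\|_F\ge\delta_k$, run the test on every batch and take a majority vote.
>
> **Return:** the matrix $\hat\Omega_C$ of a candidate that loses no vote, or of any candidate if there is none.

### 2.3 THRESHOLDING

Suppose every nonzero entry of $\Omega_C$ has magnitude at least $\kappa$. We choose $k$ with $2\delta_k<\kappa/2$ and report the entries of $\hat\Omega_C$ whose magnitude exceeds $\kappa/2$.

## 3 THEORETICAL FINDINGS

We state the testing guarantee, the convergence of the estimator, the matching lower bound, and the consequence for graph recovery. Proofs are in Section A.

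### 3.1 TESTING AND CONVERGENCE OF $\hat\Omega_C$

**Theorem 3.1 (Testing).** *There are constants $C_0,k_0$ such that the following holds for $k\ge k_0$. Let two candidates satisfy Assumption 1.2 and $\|\Omega_C^0-\Omega_C^1\|_F\ge\delta_k$. Then a test based on $n_k$ observations selects the true candidate with probability at least $3/4$, for all mechanisms satisfying Assumption 1.1 with $\eta/2$ in place of $\eta$.*

**Theorem 3.2 (Convergence).** *There is a constant $C_1$ such that, under Assumptions 1.1 and 1.2 and for every $k\ge k_0$, Algorithm 1 satisfies*

$$\|\hat\Omega_C-\Omega_C\|_F\le2C_0k^{5/2}\theta^k$$

*with probability at least $1-p^{-2}$.*

### 3.2 A MATCHING LOWER BOUND

Let $p_0=\min(p_1,p_2)-1\ge1$. Select variables $x_0,\dots,x_{p_0}$ in modality 1 and $y_0,\dots,y_{p_0}$ in modality 2. For $s\in\{0,1\}$, let $\Sigma^s$ have unit diagonal and

$$\operatorname{corr}(x_0,y_0)=s\kappa,\qquad\operatorname{corr}(x_i,y_i)=\rho\quad(1\le i\le p_0).$$

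All other correlations and all means are zero. Both graphs are matchings, and they differ in one edge. For $\kappa\le\rho$, both models satisfy Assumption 1.2.

**Theorem 3.3 (Lower Bound).** *There is a constant $c$ such that, if $k\ge1$,*

$$0<\kappa\le c\,\theta^k/k\qquad\text{and}\qquad n\le(cp_0/k)^k,$$

*then every test between $\Sigma^0$ and $\Sigma^1$ errs with probability at least $3/8$ under one of them, for some mechanisms satisfying Assumption 1.1. One can take $\pi_m\equiv1$ for $m\ge3$. If $\kappa\le c\,\theta^k/(k\log(en))$, one can also take $\pi_1,\pi_2\ge\sqrt\eta$ everywhere.*

**Remark:** These models satisfy the irrepresentability condition of Ravikumar et al. (2011) with the best possible constant. The value of $\eta$ may be arbitrarily close to one. Thus the usual conditions for the graphical lasso do not remove the difficulty, and neither does a small missing rate.

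### 3.3 GRAPHICAL RECOVERY

Consider all models satisfying Assumptions 1.1 and 1.2 in which the nonzero entries of $\Omega_C$ have magnitude at least $\kappa$. Let $n^*$ be the least sample size at which some procedure recovers the intermodal graph with probability at least $2/3$ in every such model.

**Theorem 3.4 (Exact Exponent).** *Let $p\to\infty$ and $\kappa\to0$, with $\min(p_1,p_2)=p^{1-o(1)}$ and $\log(1/\kappa)=p^{o(1)}$. Then*

$$\log n^*=(1+o(1))\,\frac{\log p\,\log(1/\kappa)}{\log(1/\theta)}.$$

*The formula is unchanged if the graph must have degree at most one, or if only modalities 1 and 2 can be missing. When $\log(1/\kappa)/\log\log p\to\infty$, it is also unchanged by requiring $\pi_m\ge\sqrt\eta$ everywhere.*

For comparison, a single censored modality is handled by a standard regression argument.

**Proposition 3.5 (One Censored Modality).** *Suppose in addition that $\pi_2,\dots,\pi_M$ are constant, the graph has degree at most $d$, and $\kappa\le1$. Then $n^*\le Cd\kappa^{-2}\log p$.*

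## 4 NUMERICAL VALUES

Table 1 evaluates (2) and (3); no simulations are involved. Asymptotically, dividing the edge strength by ten raises the exponent of $p$ in $n^*$ by the amount in the last row.

Table 1: The rate constant as a function of the canonical correlation.

| $\rho$ | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $t_*$ | 0.202 | 0.344 | 0.502 | 0.712 | 0.904 |
| $\theta$ | 0.0043 | 0.022 | 0.077 | 0.265 | 0.669 |
| $\log10/\log(1/\theta)$ | 0.42 | 0.61 | 0.90 | 1.74 | 5.73 |

We have $\theta\sim4\rho^3/27$ as $\rho\to0$, and $\log(1/\theta)\sim4\sqrt{1-\rho}$ as $\rho\to1$. Stronger dependence between modalities makes recovery harder. It lets two separate mechanisms coordinate well enough to imitate an edge.

## 5 DISCUSSION

Under blockwise self-censoring, the split into intramodality and intermodality parts separates what can be lost from what is always identified. Identification does not make the intermodal graph cheap to learn. A second censored modality raises the worst-case cost from logarithmic to quasi-polynomial, with a leading exponent that does not depend on the missing rate or the degree.

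The results have three limitations. Algorithm 1 searches an exponentially large net, so it settles the sample complexity but is not a practical method. For fixed small $\kappa$, the bounds determine the exponent of $p$ only up to an additive $O(\log\log(1/\kappa))$. Under pointwise positivity, Theorem 3.4 does not cover edge strengths as large as an inverse power of $\log p$.

# Supplementary Material

## A THEORETICAL SECTION: PROOFS

We use four known facts. The constants in the first three do not depend on the dimension.

**(F1) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $P$ of degree $d$ in a Gaussian vector satisfies $\|P\|_{L^8}\le C^d\|P\|_{L^2}$ and $\|P\|_{L^2}\le C^d\|P\|_{L^1}$.

**(F2) Reverse hypercontractivity** (Borell, 1982). Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, and let $f,g$ take values in $[0,1]$. Then $Ef(X)g(X')\ge\{Ef(X)\,Eg(X')\}^{1/(1-\rho)}$.

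**(F3) Anti-concentration** (Carbery and Wright, 2001). A nonzero real quadratic $P$ in a nondegenerate Gaussian vector satisfies $\Pr(|P|\le\varepsilon\|P\|_{L^2})\le C\sqrt\varepsilon$.

**(F4) Gaussian divergences.** Let two normal laws have covariance eigenvalues in a fixed compact subset of $(0,\infty)$, and put $\mathsf d=\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F$. The closed forms give $\mathrm{KL}\le C\mathsf d^2$ and $\int\sqrt{\phi\phi'}\le e^{-c\mathsf d^2}$.

### A.1 COMPLEX COVARIANCES

Let $S=I+E$, where $E$ is complex symmetric and $\|E\|<1$. Define

$$\gamma[S](v)=(2\pi)^{-p/2}\exp\{-\tfrac12\operatorname{tr}\log S-\tfrac12v^TS^{-1}v\}.$$

For real $v=Su$ we have $2\operatorname{Re}(v^TS^{-1}v)-\|v\|^2=\|u\|^2-\|Eu\|^2\ge0$. Hence $|\gamma[S](v)|$ is at most a multiple of $e^{-\|v\|^2/4}$, locally uniformly in $S$. This justifies holomorphy and differentiation under the integrals below. In this notation, $\gamma_z=\gamma[S_z]$.

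**Lemma A.1.** *Let $E$ have diagonal blocks $E_1,E_2$ and off-diagonal block $W$. Suppose $\|E_1\|_F,\|E_2\|_F\le\varepsilon$, $\|W\|\le r$ and $r+\varepsilon<1$. If $f,g$ are complex functions of at most exponential growth, then*

$$\Big|\int f(x)g(y)\,\gamma[I+E]\Big|\le\frac{\|f\|_{L^2(\gamma)}\|g\|_{L^2(\gamma)}}{(1-\varepsilon)(1-\varepsilon-r)}.$$

*Proof.* Normalize both norms to one. The Hermite tensors $f_l=(l!)^{-1/2}\int f\,\nabla^{\otimes l}\gamma$ have Frobenius norm at most one by Parseval's identity, and so do the tensors $g_l$.

The function $t\mapsto\int fg\,\gamma[I+tE]$ is holomorphic on a disc of radius greater than one. By the heat equation, its $j$th derivative at zero is $\int fg\,\mathcal D^j\gamma$, where

$$\mathcal D=\tfrac12\nabla_x^TE_1\nabla_x+\tfrac12\nabla_y^TE_2\nabla_y+\nabla_x^TW\nabla_y.$$

Expand the Taylor series at $t=1$ in powers $i,j,l$ of these three commuting operators. The $(i,j,l)$ term contracts $f_{l+2i}$ with $E_1^{\otimes i}$, contracts $g_{l+2j}$ with $E_2^{\otimes j}$, and pairs the results through $W^{\otimes l}$. Its modulus is at most

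$$\frac{\sqrt{(l+2i)!\,(l+2j)!}}{2^{i+j}\,i!\,j!\,l!}\,\varepsilon^{i+j}r^l.$$

Since $\sqrt{(l+2i)!/l!}\le2^i\prod_{u=1}^i(l/2+u)$, the binomial series bounds each of the sums over $i$ and $j$ by $(1-\varepsilon)^{-l/2-1}$. Summing $r^l(1-\varepsilon)^{-l-2}$ over $l$ finishes the proof. ∎

Write $Q(v)=\frac12v^TAv+\beta^Tv+Q(0)$, and set

$$a=\|A\|_F+\|\beta\|,\qquad\bar Q(z)=\tfrac12\operatorname{tr}(AS_z)+Q(0)=\bar Q(\rho)+\tau(z-\rho).$$

Thus $\bar Q(z)$ is the mean of $Q$ under $\gamma_z$, and its slope satisfies $|\tau|\le a\sqrt p$.

**Lemma A.2.** *Let $f,g$ take values in $[0,1]$, and let $|z|\le r<1$. For complex $w$ with $|w|a\le(1-r)/32$,*

$$|\langle e^{w(Q-\bar Q(z))}\rangle_z|\le\frac3{1-r}.$$

*Consequently $|\langle Q-\bar Q(z)\rangle_z|\le96a/(1-r)^2$.*

*Proof.* Put $Z=wS_zA$ and $\tilde S=(I-Z)^{-1}S_z=(S_z^{-1}-wA)^{-1}$. Then $\|Z\|_F\le(1-r)/16$ and $\|\tilde S-S_z\|_F\le\varepsilon:=(1-r)/4$. Direct calculation gives

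$$e^{w(Q-\bar Q(z))}\gamma_z=\exp\Big\{\frac12\sum_{j\ge2}\frac{\operatorname{tr}Z^j}{j}\Big\}\;e^{w\beta^Tv}\,\gamma[\tilde S].$$

The branches agree by continuity from $w=0$.

The first factor has modulus at most $e^{1/256}$, because $|\operatorname{tr}Z^j|\le\|Z\|_F^j$. The second is a function of $x$ times a function of $y$. After absorbing these into $f$ and $g$, the product of their $L^2(\gamma)$ norms is at most $e^{|w|^2\|\beta\|^2}\le e^{1/1024}$. Lemma A.1, with $r+\varepsilon$ in place of $r$, contributes a factor of at most $8/\{3(1-r)\}$. This proves the first bound. The second is Cauchy's estimate for the derivative at $w=0$. ∎

The next lemma supplies the constant $\theta$ in both the upper and the lower bound. Let $\zeta_*=b(t_*)\in(0,\rho)$, and let $\Gamma$ be the circle $\{z:|b(z)|=\zeta_*\}$. It passes through $t_*$, encloses $\rho$, and does not enclose $0$. Fix $r_0<1$ so that $\Gamma$ lies in $\{|z|<r_0\}$.

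**Lemma A.3 (Saddle Point).** *We have $|B|\ge\theta$ on $\Gamma$. There are numbers $\omega_k\ge c/\sqrt k$ such that, for every $F$ holomorphic with $|F|\le1$ on $\{|z|<r_0\}$,*

$$\Big|\theta^k\operatorname*{Res}_{z=\rho}\psi_kF-\omega_kF(t_*)\Big|\le\frac Ck.$$

*Proof.* For $\zeta=\zeta_*e^{i\varphi}$, let $\chi(\varphi)=\theta/\{\zeta b(\zeta)^2\}=\theta/B(b(\zeta))$. All Taylor coefficients of

$$\frac1{b(\zeta)}=\rho+\frac{1-\rho^2}{\rho-\zeta}$$

are positive, and $\chi(0)=1$. So $\chi$ is the characteristic function of a random variable with positive mass at every integer $\ge-1$ and exponential tails. Its mean is zero because $B'(t_*)=0$.

It follows that $|\chi(\varphi)|\le e^{-c\varphi^2}$ on $[-\pi,\pi]$, which gives the first claim. The local central limit theorem gives $\omega_k:=\frac1{2\pi}\int_{-\pi}^\pi\chi^k\,d\varphi\ge c/\sqrt k$.

Substituting $z=b(\zeta)$ in the integral over $\Gamma$ yields

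$$\theta^k\operatorname*{Res}_{z=\rho}\psi_kF=\frac1{2\pi}\int_{-\pi}^{\pi}F\big(b(\zeta_*e^{i\varphi})\big)\,\chi(\varphi)^k\,d\varphi.$$

By Cauchy's estimate, the first factor differs from $F(t_*)$ by at most $C|\varphi|$. Finally, $\int|\varphi|e^{-ck\varphi^2}d\varphi\le C/k$. ∎

### A.2 THEOREM 3.1

First suppose $\int\min(\phi^0,\phi^1)\le\eta/8$. Before thinning, consider the event that an observation is complete and satisfies $\phi^1(V)>\phi^0(V)$. Its probability is at most $\eta/8$ when $s=0$ and at least $3\eta/8$ when $s=1$. A constant number of observations then suffices.

From now on, assume $\int\min(\phi^0,\phi^1)>\eta/8$. By (F4),

$$\|\mu^0-\mu^1\|+\|\Sigma^0-\Sigma^1\|_F\le C.\tag{8}$$

We standardize and thin as in Section 2.1. The off-diagonal block of $A$ is the standardized version of $\Omega^0_{XY}-\Omega^1_{XY}$. Together with (8), this gives

$$\delta_k/(\Lambda\sqrt M)\le a\le C.\tag{9}$$

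**Lemma A.4.** *The following bounds hold.*

1. $|\bar Q(\rho)|\le Ca$.
2. $\langle e^{sQ}\rangle_\rho\ge c$.
3. *For real $t\in[0,\rho]$, $H(t)\ge c\min\{1,a^2+\bar Q(t)^2\}$.*

*Proof.* (1) The normal densities $P'=\phi^1_X(x)\phi^0(y\mid x)$ and $P''=\phi^0_Y(y)\phi^1(x\mid y)$ satisfy $P''/P'=e^Q$. Hence $E_{P'}Q\le0\le E_{P''}Q$. By (8), both have means of norm at most $C$ and covariances within Frobenius distance $C$ of $S_\rho$. Both expectations therefore equal $\bar Q(\rho)+O(a)$.

(2) By (5), the left side is the probability of a complete observation after thinning. Under $\phi^s$, the quadratic $\log(\phi_X^1/\phi_X^0)$ has bounded mean by (F4) and bounded variance by (8). The same holds for $Y$. So both retention probabilities exceed a constant outside an event of probability $\eta/4$. Before thinning, an observation is complete with probability at least $\eta/2$, and the claim follows.

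(3) By part (2), $\int f\gamma$ and $\int g\gamma$ are at least $c$. Take $X,X'$ as in (F2). Generate $\gamma_t$ by setting $Y=(t/\rho)U^TX'$ plus independent Gaussian noise. Applying (F2) to $f$ and $E[g(Y)\mid X']$ gives $\langle1\rangle_t\ge c$.

Next,

$$\int Q^2\gamma_t=\tfrac12\operatorname{tr}\{(AS_t)^2\}+\beta^TS_t\beta+\bar Q(t)^2\ge c\{a^2+\bar Q(t)^2\}.$$

By (F3), at least half of the mass of $fg\gamma_t$ lies where $Q^2\ge c\{a^2+\bar Q(t)^2\}$, with a smaller $c$. Now use $u(e^u-1)\ge\frac12\min(1,u^2)$. ∎

Put $a_*=(1-r_0)/64$. When $a\le a_*$, Lemma A.2 applies for $|z|\le r_0$ and $|w|\le2$.

**Lemma A.5 (Estimating Residues).** *Let $k\ge1$, and let $\psi$ be a rational function with real coefficients. From $2n$ observations one can construct the following unbiased estimators.*

1. *Let $h_z=Q-\bar Q(z)+\nu(z)$, where $\nu$ is a known affine function with real coefficients bounded by $C$. If $|\psi(z)|\le C^k|z|^{-2k}$ for $0<|z|\le\rho/2$, then $\operatorname{Res}_{0}\psi\langle h_z\rangle_z$ has an estimator with variance at most $C^k/n+(Cp)^{2k}/n^2$.*
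2. *Let $a\le a_*$ and $h\in\{1,Q\}$. If $|\psi(z)|\le C^k|z-\rho|^{-k-1}$ for $0<|z-\rho|\le c$, then $\operatorname{Res}_{\rho}\psi\langle he^{sQ}\rangle_z$ has an estimator with variance at most $(Cp)^k/n$.*

*Proof.* We first show that, for $t\in\{0,\rho\}$ and $|z-t|\le c/\sqrt p$,

$$\|\gamma_z/\gamma_t\|_{L^8(\gamma_t)}\le C.\tag{10}$$

One orthogonal matrix diagonalizes every $S_z$, with eigenvalues $1+zu_i$ where $|u_i|\le1$. Put $\lambda_i=(1+tu_i)/(1+zu_i)$. The eighth power of the norm in (10) is

$$\prod_{i=1}^p|\lambda_i|^4\{1+8\operatorname{Re}(\lambda_i-1)\}^{-1/2}.$$

The first-order terms cancel, so each factor is $1+O(|z-t|^2)$. This proves (10).

(1) Let $G(x,y)=\operatorname{Res}_0\psi(z)h_z\gamma_z/\gamma_0$. This is a known real polynomial of degree at most $4k+2$. Average $G(X_i,Y_j)$ over $i\le n<j\le2n$, counting a term as zero if $X_i$ or $Y_j$ is missing. By (5), the average is unbiased. The variance formula for a two-sample U-statistic bounds its variance by

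$$\frac{\|G_1\|^2_{L^2(\gamma)}+\|G_2\|^2_{L^2(\gamma)}}n+\frac{\|G\|^2_{L^2(\gamma_0)}}{n^2},$$

where $G_1(x)=\int G(x,y)g(y)\gamma(y)\,dy$ and $G_2$ is defined symmetrically.

On the circle $|z|=c/\sqrt p$ we have $|\tau z|\le C$, so $\|h_z\|_{L^8(\gamma_0)}\le C$ by (F1). Computing the residue on this circle and using (10) gives $\|G\|_{L^2(\gamma_0)}\le(Cp)^k$.

For $G_1$, compute the residue on $|z|=\rho/2$ instead. Lemma A.2 gives $|\int G_1\tilde f\gamma|\le C^k$ for every $\tilde f$ with values in $[0,1]$. Thus $\|G_1\|_{L^1(\gamma)}\le2C^k$, and (F1) gives $\|G_1\|_{L^2(\gamma)}\le C^k$. The same argument applies to $G_2$.

(2) Let $G=\operatorname{Res}_\rho\psi(z)h\gamma_z/\gamma_\rho$. Average $G(X_i,Y_i)$ over $i\le n$, counting incomplete observations as zero. This is unbiased by (5).

Lemma A.4(1) and (F1) give $\|h\|_{L^8(\gamma_\rho)}\le C$. Integrating over $|z-\rho|=c/\sqrt p$ then gives $\|G\|_{L^4(\gamma_\rho)}\le(C\sqrt p)^k$. Lemma A.2 with $f=g=1$ and $w=2$ gives $\|e^{sQ}\|_{L^2(\gamma_\rho)}\le C$. By Cauchy–Schwarz, $\int G^2q\le(Cp)^k$. ∎

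**Proof of Theorem 3.1.** The numbers $a$ and $\tau$ are determined by the candidates, so the test may depend on them. In each of three cases we separate the means of a statistic and apply Chebyshev's inequality.

*Case 1: $a>a_*$.* Let $F(z)=\langle Q-\bar Q(z)+\bar Q(\rho)\rangle_z$, so that $F(\rho)=\langle Q\rangle_\rho$. By Lemma A.2, $|F|\le C$ on $|z|\le r_0$. Its Taylor polynomial at zero of degree $l-1$, evaluated at $\rho$, therefore differs from $F(\rho)$ by at most $C(\rho/r_0)^l$. This value is $\operatorname{Res}_0\psi F$ for $\psi=\sum_{j<l}\rho^jz^{-j-1}$, and Lemma A.5(1) estimates it.

The average of $Q(X_i,Y_i)$, with incomplete observations counted as zero, has mean $F(\rho)+sH(\rho)$ and variance at most $C/n$. The difference of the two estimates has mean $sH(\rho)+O((\rho/r_0)^l)$. Lemma A.4(3) gives $H(\rho)\ge c$. A constant $l$ and $(Cp)^l$ observations thus suffice. We take $k_0\ge l$.

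*Case 2: $a\le a_*$ and $|\tau|>\tau_0$, for a large constant $\tau_0$.* Write

$$\langle e^{sQ}\rangle_z=e^{s\bar Q(z)}\langle e^{s(Q-\bar Q(z))}\rangle_z.$$

The last factor is bounded on $|z|\le r_0$, so its derivative at $\rho$ is bounded. Therefore

$$\frac d{dz}\langle e^{sQ}\rangle_z\Big|_{z=\rho}=s\tau\langle e^{sQ}\rangle_\rho+O(1).$$

By Lemma A.4(2), we can choose $\tau_0$ so that the possible magnitudes under $s=0$ and $s=1$ are separated by at least one. Lemma A.5(2), with $\psi=(z-\rho)^{-2}$, shows that $Cp$ observations suffice.

*Case 3: $a\le a_*$ and $|\tau|\le\tau_0$.* Put $\sigma=a+|\tau|\le C$. By Lemma A.4(1), $|\bar Q(z)|\le C\sigma$ on the unit disc. We use (7) with $r=1-1/k$.

On this circle,

$$1-|b(z)|^2=\frac{(1-\rho^2)(1-|z|^2)}{|1-\rho z|^2}\le\frac Ck.$$

Hence $|\psi_k|\le C$ there when $k\ge k_0$. By Lemma A.2, the integral term in (7) has modulus at most $C_2\sigma k^2$, for a constant $C_2$.

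To bound $H$, fix $|z|\le r_0$ and let $\Psi(w)=\langle e^{wQ}\rangle_z$. Put $w_0=2\max(1,a_*/\sigma)$. Then $w_0a\le2a_*$ and $w_0\sigma\le C$, so Lemma A.2 gives $|\Psi|\le C$ for $|w|\le w_0$. Cauchy's estimate gives $|\Psi''|\le C/w_0^2\le C\sigma^2$ on $[0,1]$. Thus

$$|H(z)|=|\Psi'(1)-\Psi'(0)|\le C\sigma^2.$$

On the other hand, $|\tau|(\rho-t_*)\le|\bar Q(t_*)|+Ca$, so Lemma A.4(3) gives $H(t_*)\ge c\sigma^2$. For $k\ge k_0$, Lemma A.3 now yields

$$\operatorname*{Res}_{z=\rho}\psi_kH\ge c\,\sigma^2k^{-1/2}\theta^{-k}.$$

By (9), this is at least $(2C_2+2)\sigma k^2$ when $C_0$ is large. So $D\le C_2\sigma k^2$ when $s=0$, and $D\ge(C_2+2)\sigma k^2$ when $s=1$.

We threshold the estimate of $D$ at $(C_2+1)\sigma k^2$. The margin $\sigma k^2$ is at least $\theta^k$. The function $\psi_k$ satisfies both hypotheses of Lemma A.5. For large $C_0$, a sample of size $n_k$ therefore estimates $D$ with standard deviation at most $\theta^k/2$. ∎

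### A.3 THEOREM 3.2

A covering argument gives $\log|\mathcal N|\le Cp^2\log n$. Let $(\mu^\circ,\Sigma^\circ)$ be a net point within $n^{-2}$ of the truth. Replace the true Gaussian by this one, keeping the mechanisms. By (F4) and Pinsker's inequality, the law of the sample changes by at most $C/n$ in total variation. For large $C_1$, the probability of a complete observation remains at least $\eta/2$.

Under the modified law, Theorem 3.1 and Hoeffding's inequality show that this net point loses some vote with probability at most

$$|\mathcal N|\exp(-\lfloor n/n_k\rfloor/8).$$

Here $n/n_k\ge\frac12(C_1/C_0)^k(C_1p)^3$, whereas $\log|\mathcal N|\le Cp^2(k+3)\log(C_1p)$. For large $C_1$, the total failure probability is at most $p^{-2}$.

If this net point loses no vote, every undefeated candidate has its intermodal precision within $\delta_k$ of $\Omega^\circ_C$. Finally, $\|\Omega_C^\circ-\Omega_C\|_F\le Cn^{-2}\le\delta_k$. ∎

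### A.4 THEOREM 3.3

We build random mechanisms under $\Sigma^0$ that imitate the extra edge of $\Sigma^1$. Their correlation is a function of the cosine between two modality vectors. It must be almost zero for different subjects, where the cosine is near $0$. It must be almost constant within a subject, where the cosine is near $\rho$.

**Lemma A.6 (Interpolation).** *There is a real power series $K(z)=\sum_{l\ge2k}c_lz^l$ such that*

$$\sum_l|c_l|\le Ck\theta^{-k},\qquad|K(t)-1|\le C\theta^{-k}|b(t)|^k\quad(-1\le t\le1).$$

*Proof.* Let $P$ be the principal part of $B^{-k}$ at $\rho$, and put $K=B^kP$. Outside $\Gamma$,

$$P(z)=\frac1{2\pi i}\oint_\Gamma\frac{B(w)^{-k}}{z-w}\,dw.$$

Lemma A.3 therefore gives $|P(z)|\le C\theta^{-k}$ for $|z|\ge1$.

The function $K$ is holomorphic on $|z|<1/\rho$ and vanishes to order at least $2k$ at zero. On $|z|=1+c/k$ we have $|B|^k\le C$. Hence $|c_l|\le C\theta^{-k}(1+c/k)^{-l}$, which proves the first bound.

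The function $(K-1)/b^k=z^{2k}(P-B^{-k})$ is holomorphic on the closed unit disc. Its modulus on the unit circle is at most $C\theta^{-k}$. The maximum principle gives the second bound. ∎

**Proof of Theorem 3.3.** The unselected variables will be independent of everything else, so we omit them. Write $X=(x_0,x)$ and $Y=(y_0,y)$, and let $\phi^s$ be their joint density under $\Sigma^s$. Put $\bar x=x/\|x\|$, $\bar y=y/\|y\|$ and $t=\bar x^T\bar y$.

Fix $\varepsilon\in(0,1/2]$ with $(1-\varepsilon)^4\ge\sqrt\eta$. Take $T\ge1$ such that $2P(|x_0|>T)\le1-\sqrt\eta$, and define

$$\bar\pi(u)=(1-\varepsilon)\mathbf 1\{|u|\le T\}.$$

We assume that, for a sufficiently small constant $c_1$,

$$\kappa T^2\le c_1\theta^k/k.\tag{11}$$

Under $\Sigma^1$, use the mechanisms $\bar\pi(x_0)$ and $\bar\pi(y_0)$. Let $P_1$ be the resulting law of one observation.

*Step 1: the mechanisms under $\Sigma^0$.* The ratio $L=\phi^1/\phi^0$ satisfies

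$$\log L=\frac{2\kappa x_0y_0-\kappa^2(x_0^2+y_0^2)}{2(1-\kappa^2)}-\frac12\log(1-\kappa^2).$$

Give power series in $(x_0/T,y_0/T,t)$ the submultiplicative norm that sums the absolute values of the coefficients. Then $L-1$ has norm at most $C\kappa T^2$. By Lemma A.6 and (11), $\Delta=(L-1)K(t)$ has norm at most $Cc_1$. For small $c_1$ we can therefore write

$$\operatorname{arsinh}(e\Delta/\varepsilon^2)=\sum_{i,j\ge0,\ l\ge2k}c_{ijl}\,(x_0/T)^i(y_0/T)^jt^l,\qquad\sum|c_{ijl}|\le\tfrac12.\tag{12}$$

Define vectors $u(X)$ and $v(Y)$ in a Hilbert direct sum. Their $(i,j,l)$ components are

$$\sqrt{|c_{ijl}|}\,(x_0/T)^i\,\bar x^{\otimes l}\qquad\text{and}\qquad\operatorname{sign}(c_{ijl})\sqrt{|c_{ijl}|}\,(y_0/T)^j\,\bar y^{\otimes l},$$

with $x_0,y_0$ clipped to $[-T,T]$. Bring both norms up to one by adding a multiple of $\bar x^{\otimes2k}$ to $u$ and a multiple of $\bar y^{\otimes2k}$ to $v$, in two separate new summands. Then $u(X)\cdot v(Y)$ has magnitude at most $1/2$, and it equals (12) when $|x_0|,|y_0|\le T$.

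Let $\xi$ be a sequence of independent standard normal variables, drawn once for the whole sample. Set

$$\pi_1(X)=\bar\pi(x_0)\{1+\varepsilon\sin(\xi\cdot u(X))\},\qquad\pi_2(Y)=\bar\pi(y_0)\{1+\varepsilon\sin(\xi\cdot v(Y))\}.$$

For almost every $\xi$, the two series converge for almost every argument. We set them to zero elsewhere. These mechanisms take values in $[0,1]$, and they satisfy Assumption 1.1 by the choice of $\varepsilon$ and $T$.

For standard normal $Z,Z'$ with correlation $r$, we have $E\sin Z=0$ and $E\sin Z\sin Z'=e^{-1}\sinh r$. Hence

$$E_\xi\pi_1=\bar\pi(x_0),\qquad E_\xi\pi_2=\bar\pi(y_0),\qquad E_\xi\pi_1\pi_2=\bar\pi(x_0)\bar\pi(y_0)(1+\Delta).\tag{13}$$

Let $\mathbb P_0$ be the law of the whole sample, averaged over $\xi$. Let $P_0$ be the law of one observation under $\mathbb P_0$.

*Step 2: different subjects are almost independent.* Condition on the uncensored vectors $(X_i,Y_i)$, $i\le n$. The $2n$ variables $\xi\cdot u(X_i)$ and $\xi\cdot v(Y_i)$ are jointly Gaussian. Write their covariance as $S+N$, where $S$ consists of the $2\times2$ within-subject blocks. Then $S\succeq I/2$. Replacing $S+N$ by $S$ changes the sample law from $\mathbb P_0$ to $P_0^{\otimes n}$.

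Every tensor power in $u$ and $v$ has order at least $2k$. By Cauchy–Schwarz, each nonzero entry of $N$ has magnitude at most $|W|^{2k}$, where $W$ is the inner product of two independent uniform unit vectors in $\mathbb R^{p_0}$. Since $EW^{4k}\le(4k/p_0)^{2k}$, we get $E\|N\|_F\le2n(4k/p_0)^k$.

The two conditional Gaussian laws are within $C\|N\|_F$ in total variation. This follows from Pinsker's inequality when $\|N\|_F\le1/4$, and is trivial otherwise. Therefore

$$\mathrm{TV}(\mathbb P_0,P_0^{\otimes n})\le Cn(4k/p_0)^k.\tag{14}$$

*Step 3: one subject reveals almost nothing.* The marginal laws of $X$ and of $Y$ do not depend on $s$. By (13), $P_0$ and $P_1$ have the same sub-densities $q_X$ and $q_Y$. Their complete-case sub-densities differ by

$$J=\phi^0\,\bar\pi(x_0)\bar\pi(y_0)\,(L-1)\{K(t)-1\}.$$

Start from the joint law of $(X,Y,R_1,R_2)$ under $s=1$. Add $J$ to its densities on the patterns $(1,1)$ and $(0,0)$, and subtract $J$ on the other two patterns. Hiding the missing blocks maps this signed measure to $P_0$, because the three sub-densities determine the observed law.

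On the support of $J$, every pattern has density at least $\varepsilon^2\phi^1$ under $s=1$, and $L\ge1/2$. Conditional Jensen's inequality, Lemma A.6 and (11) give

$$\chi^2(P_0\|P_1)\le\frac4{\varepsilon^2}\int\frac{J^2}{\phi^1}\le C\,E|b(t)|^{2k}.$$

Bernstein's inequality for $x^Ty$, $\|x\|^2$ and $\|y\|^2$ gives $P(|t-\rho|>u)\le Ce^{-cp_0u^2}$. Since $|b(t)|\le|t-\rho|/(1-\rho)$, we obtain $\chi^2(P_0\|P_1)\le(Ck/p_0)^k$. By Pinsker's inequality,

$$\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le\{n(Ck/p_0)^k\}^{1/2}.\tag{15}$$

*Step 4: conclusion.* If $n\le(cp_0/k)^k$ with $c$ small, then (14) and (15) give $\mathrm{TV}(\mathbb P_0,P_1^{\otimes n})\le1/8$. The two error probabilities of any test then sum to at least $7/8$. The error under $\mathbb P_0$ is an average over admissible mechanisms. Taking $T$ constant proves the first assertion.

For the last assertion, take $T^2=C\log(en)$. Under either hypothesis, the probability that some subject has $|x_0|>T$ or $|y_0|>T$ is then at most $1/16$. Replacing $\bar\pi$ by the constant $1-\varepsilon$ changes each sample law by at most $1/16$. The distance between them is now at most $1/4$, and all mechanisms are at least $(1-\varepsilon)^2\ge\sqrt\eta$. ∎

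### A.5 THEOREM 3.4

Put $\ell=\log(1/\kappa)/\log(1/\theta)$, so that $\ell\to\infty$ and $\ell=p^{o(1)}$.

For the upper bound, some $k=\ell+O(\log\ell)$ satisfies $2\delta_k<\kappa/2$. Theorem 3.2 and Section 2.3 give

$$\log n^*\le(k+3)\log(C_1p)+1=(1+o(1))\,\ell\log p.$$

For the lower bound, some $k=\ell-O(\log\ell)$ satisfies $\kappa\le c\theta^k/k$. In both models of Theorem 3.3, every nonzero intermodal precision entry has magnitude at least $\kappa$. Since $3/8>1/3$,

$$\log n^*\ge k\log(cp_0/k)=(1-o(1))\,\ell\log p.$$

These models have degree one and only two censored modalities.

Under pointwise positivity, use the last assertion of Theorem 3.3. Since $\log n\le k\log p$ in its range, it applies with $k=\ell-O(\log\ell+\log\log p)$. This is $(1-o(1))\ell$ under the stated condition. ∎

### A.6 PROPOSITION 3.5

Pair the observations and retain the pairs in which both are complete. For each retained pair form $Z=(V-V')/\sqrt2$. With probability at least $0.9$ there are $n'\ge cn$ such pairs.

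The density of $Z$ is at most $\eta^{-2}\phi_{0,\Sigma}$. Hence $Z$ is uniformly sub-Gaussian, and $E(u^TZ)^2\ge c\|u\|^2$ for all $u$. Apply covariance concentration (Vershynin, 2018, Theorem 4.6.1) and a union bound over supports. When $n'\ge Cd\log p$, the data matrix $\mathbf Z$ satisfies $\|\mathbf Zu\|^2\ge cn'\|u\|^2$ for all $2d$-sparse $u$, with probability at least $0.9$.

Let $i$ be a variable outside modality 1. Selection does not involve coordinate $i$, so

$$Z_i=\sum_{j\ne i}\beta_{ij}Z_j+e_i,\qquad\beta_{ij}=-\Omega_{ij}/\Omega_{ii},$$

where $e_i\sim N(0,1/\Omega_{ii})$ is independent of the other coordinates.

Let $\hat\beta_i$ be the least squares fit with at most $d$ nonzero coefficients, and let $\Pi_S$ project onto the columns indexed by $S$. Optimality of $\hat\beta_i$ and a $\chi^2$ union bound give

$$\|\mathbf Z_{-i}(\hat\beta_i-\beta_i)\|\le2\max_{|S|\le2d,\ i\notin S}\|\Pi_S\mathbf e_i\|\le C\sqrt{d\log p}$$

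for all such $i$, with probability at least $0.9$. Thus $\|\hat\beta_i-\beta_i\|\le C\sqrt{d\log p/n}$.

Every intermodal edge has an endpoint outside modality 1, and its coefficient has magnitude at least $\kappa/\Lambda$. Thresholding at $\kappa/(2\Lambda)$ therefore recovers the intermodal graph with probability at least $0.7$ once $n\ge Cd\kappa^{-2}\log p$. ∎
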